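# Approximating the Held-Karp TSP Bound by Monotone Formulas: A Lower Bound with a Matching Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shmoys and Williamson proved that, for the symmetric TSP with triangle inequality, the Held-Karp bound cannot decrease when nodes are added. We show that no short formula makes this property explicit, even approximately. Fix a metric on $n$ nodes, and consider formulas that read which nodes are present and combine these bits by arbitrary nondecreasing real operations on two arguments. For the shortest-path metric of an explicit 8-regular graph, any such formula that is within a factor $D$ of the Held-Karp bound on every node set has size at least $2^{n/2^{O(D)}}$. Conversely, every metric has a formula of size $O(n^4 2^{n/2^D})$ that is within a factor $O(D)$. Thus a constant ratio requires size $2^{\Omega(n)}$, and the $O(\log n)$ ratio given by tree embeddings is optimal even among formulas of size $2^{n^{0.99}}$. For monotone Boolean circuits of unrestricted depth we obtain the bound $2^{n^{1/6-o(1)}}$, but only for exact computation.

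---

In many routing problems the distances are known in advance and only the set of customers varies. One then needs to estimate the length of a tour as a function of that set. Let $V$ be a set of $n$ nodes with positive symmetric costs $c_{uv}$ that satisfy the triangle inequality. For $O\subseteq V$ with $|O|\ge 3$, the bound of Held and Karp [7] is

$$
\mathcal B_O=\min\Big\{\sum_e c_ex_e:\ x(\delta(v))=2\ \ (v\in O),\quad x(\delta(S))\ge 2\ \ (\emptyset\ne S\subsetneq O),\quad 0\le x\le 1\Big\},
$$

where $e$ ranges over the pairs in $O$, and $\delta(S)$ is the set of pairs with exactly one end in $S$. Let $\mathrm{OPT}_O$ be the cost of a shortest tour of $O$. We take both quantities to be $0$ if $|O|\le 1$, and $2c_{uv}$ if $O=\{u,v\}$. Logarithms are to base 2.

Shmoys and Williamson [17] proved that $\mathcal B_O\le \mathcal B_{O'}$ whenever $O\subseteq O'$; see also Goemans and Bertsimas [5]. From this they derived Wolsey's inequality [18],

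$$
\tfrac23\,\mathrm{OPT}_O\le \mathcal B_O\le \mathrm{OPT}_O. \tag{1}
$$

Their theorem is not evident from the linear program, since a new node brings new variables as well as new constraints. A natural strengthening would be a short expression for $\mathcal B_O$, or for something close to it, in which every operation is monotone.

To make this precise, define a *monotone formula* $F$ to be a rooted tree of the following kind. Each leaf is labeled by a node $v$, and has value 1 if $v\in O$ and 0 otherwise. Each other vertex, called a *gate*, applies to the values of its children a real function that is nondecreasing in every argument. The value at the root is $F(O)$. The *size* of $F$ is its number of leaves, and its *fan-in* is the largest number of children of a gate. We say that $F$ has *ratio* $D$ if

$$
\mathcal B_O\le F(O)\le D\,\mathcal B_O\qquad\text{for all }O\subseteq V.
$$

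Estimates from below are covered by rescaling. The formula may depend on the metric in any way, and its gates need not be easy to compute. For example, it may add up the moats of a dual solution that separate $O$, measure the subtree spanned by $O$ in a fixed tree, and take maxima, minima and products of such quantities. A single gate of fan-in $w$ may solve the TSP exactly on the occupied regions among $w$ fixed ones.

The bound $\mathcal B_O$ is computable in polynomial time, and a minimum spanning tree of $O$ estimates it within a factor of two. Our main result shows that monotone formulas need exponential size to achieve any constant factor.

**Theorem 1** *There is an absolute constant $C$ with the following property. For every perfect square $n\ge4$ there is an explicit 8-regular multigraph on $n$ nodes such that, under its shortest-path metric, every monotone formula of fan-in $w$, size $L$ and ratio $D\ge1$ satisfies*

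$$
w\log L\ \ge\ n/2^{CD}.
$$

**Proof.** We use the Margulis-Gabber-Galil graph. Its nodes are the pairs $(a,b)$ of integers modulo $\sqrt n$, and the neighbors of $(a,b)$ are $(a\pm2b,b)$, $(a\pm(2b+1),b)$, $(a,b\pm2a)$ and $(a,b\pm(2a+1))$. The transition matrix of its random walk is symmetric. On the vectors orthogonal to the constants, its eigenvalues have absolute value at most $\lambda=5\sqrt2/8$ [9, Theorem 8.2]. We need only that $\lambda^6<1/2$ and $(1+\lambda)/(1-\lambda)<17$.

Put

$$
\Delta=\lceil 50000D\rceil,\qquad q=8^{-\Delta},\qquad h=\lceil 400qn/\Delta\rceil .
$$

We will prove that $w\log L\ge n/16^\Delta$. The formula vanishes on single nodes and is positive on pairs, so $L\ge2$, and we may suppose that $n\ge16^\Delta$. Then

$$
qn\ge600\Delta,\qquad 4\le h\le n,\qquad h\Delta\le401qn,\qquad 4en/h\le16^\Delta. \tag{2}
$$

We compare two independent random node sets. The set $A$ contains each node independently with probability $q$. For the other, let $\omega=(\omega_1,\dots,\omega_h)$ consist of $h$ independent random walks, each starting at a uniform node and taking $\Delta-1$ steps. Let $W(\omega)$ be the set of nodes they visit, and let $\Omega$ be the set of possible $\omega$. We begin by checking that $A$ is usually far more expensive than $W(\omega)$.

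**Lemma 1** *For every $\omega\in\Omega$ we have $\mathcal B_{W(\omega)}\le20050\,qn$. With probability at least $1/2$ we have $\mathcal B_A\ge\Delta qn/2$.*

**Proof.** After $r$ steps from a fixed node, the distribution of the walk has squared Euclidean norm at most $1/n+\lambda^{2r}$. By Cauchy-Schwarz, every ball of radius $r$ therefore has at least $(1/n+\lambda^{2r})^{-1}$ nodes. If $1\le i<n$ and $r=3\lceil\log(n/i)\rceil$, this exceeds $n/(i+1)$. Hence among any $i+1$ nodes, two are within distance $6\log(2n/i)$ of each other.

Join two such nodes, discard one of them, and repeat. This connects the starting nodes of the walks at cost at most

$$
\sum_{i=1}^h6\log(2n/i)\le 6h\log(2en/h)\le24h\Delta .
$$

The walks themselves cost at most $h\Delta$. Doubling and shortcutting gives a tour of $W(\omega)$ of cost at most $50h\Delta\le20050\,qn$.

Call $v\in A$ *crowded* if another node of $A$ is at distance less than $\Delta$ from it. Fewer than $8^\Delta/7$ other nodes are that close to $v$, so the expected number of crowded nodes is at most $qn/7$. By Markov's inequality, their number exceeds $3qn/8$ with probability at most $8/21$. By Chebyshev's inequality, $|A|<7qn/8$ with probability at most $64/(qn)\le 64/600$.

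So with probability at least $1/2$, at least $qn/2$ nodes of $A$ are not crowded. Write the objective as $\frac12\sum_v\sum_{e\in\delta(v)}c_ex_e$. By the degree constraints, each of these nodes contributes at least $\Delta$. $\square$

Let $\mathcal A$ be the family of sets $A$ with $\mathcal B_A\ge\Delta qn/2$. Since $\Delta/2>20050D$, we have

$$
F(A)>F(W(\omega))\qquad\text{for all }A\in\mathcal A,\ \omega\in\Omega. \tag{3}
$$

A *rectangle* is a product $R=X\times Y$, where $X$ is a family of node sets and $Y\subseteq\Omega$. Its measure is $\mu(R)=\Pr[X]\Pr[Y]$. Call $R$ *marked* if there is one node $v$ that lies in $A\setminus W(\omega)$ for every $(A,\omega)\in R$. Put

$$
\eta=\frac1{8\Delta},\qquad\theta=\frac{1+\eta}2,
$$

and define the *weight* of a collection of rectangles to be $\sum_R\mu(R)^\theta$. We next show that a small formula gives a light partition into marked rectangles.

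**Lemma 2** *The rectangle $\mathcal A\times\Omega$ has a partition into marked rectangles of weight at most $(32\Delta)^{w\log L}$.*

**Proof.** We use the search of Karchmer and Wigderson [11], in the form given to it for real gates by Krajíček [12]. For a pair $(A,\omega)\in\mathcal A\times\Omega$, call a vertex of the formula *high* if its value on $A$ is larger than its value on $W(\omega)$. The root is high by (3), and every high gate has a high child. The label of a high leaf lies in $A\setminus W(\omega)$.

We claim that a high leaf can be found by testing at most $w\log L$ vertices. Maintain a tree $T$ with a high root, obtained from a subformula by cutting off subtrees whose roots are not high. Initially $T$ is the whole formula. Call the leaves of the formula that remain in $T$ *candidates*. Following high children down from the root of $T$ shows that some candidate is high.

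While there are at least two candidates, take a lowest gate $g$ of $T$ that has more than half of them below it, and test its children in $T$. If one of them is high, replace $T$ by its subtree at that child. Otherwise $g$ is not high, and we cut it off. Either step at least halves the number of candidates, which proves the claim.

Each test has the form $\alpha(A)>\beta(\omega)$ for real functions $\alpha$ and $\beta$. We show by induction on $|X|$ that any rectangle $R=X\times Y$ has a partition of weight at most $(4/\eta)\mu(R)^\theta$ into rectangles on which the outcome is constant. Empty rectangles are discarded.

Choose a median $t$ of $\alpha$ on $X$, so that $X_<=\{A\in X:\alpha(A)<t\}$ and $X_>=\{A\in X:\alpha(A)>t\}$ each have probability at most $\Pr[X]/2$. Split $Y$ into $Y_<$ and $Y_\ge$ according to whether $\beta<t$. The outcome is constant on $(X\setminus X_<)\times Y_<$ and on $(X\setminus X_>)\times Y_\ge$. By concavity, the remaining rectangles $X_<\times Y_<$ and $X_>\times Y_\ge$ have total weight at most

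$$
2^{-\theta}\,2^{1-\theta}\mu(R)^\theta=2^{-\eta}\mu(R)^\theta\le(1-\eta/2)\,\mu(R)^\theta .
$$

Apply the induction hypothesis to these two. The resulting partition of $R$ has weight at most $\big(2+(1-\eta/2)\,4/\eta\big)\mu(R)^\theta=(4/\eta)\mu(R)^\theta$.

Now partition $\mathcal A\times\Omega$ in this way for the first test of the search. On each piece the next test is determined, so we can continue. Each test multiplies the weight by at most $4/\eta=32\Delta$. On each final piece the search ends at one fixed leaf, so the piece is marked. $\square$

It remains to show that every such partition is heavy. A marked rectangle can be large, so measure alone does not suffice, and we use a signed weighting of the pairs. It imitates the situation in which every node of $A$ has a walk of its own passing through it. There are too few walks for this to be true, but it can be arranged for any $h$ nodes at a time.

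**Lemma 3** *There is a real function $\Psi(A,\omega)$ such that $\mathbb E_\omega\Psi(A,\omega)=1$ for every $A$, and such that every marked rectangle $R$ satisfies*

$$
|\mathbb E[\mathbf 1_R\Psi]|\le2^{-h/2}\mu(R)^\theta .
$$

**Proof.** For a walk $\gamma=(\gamma_1,\dots,\gamma_\Delta)$ and a node $v$, let

$$
\kappa(v,\gamma)=\frac n\Delta\,|\{j:\gamma_j=v\}|-1 .
$$

Each $\gamma_j$ is uniform, so $\mathbb E_\gamma\kappa(v,\gamma)=0$. Also $\sum_v|\kappa(v,\gamma)|\le2n$, and $\kappa(v,\gamma)=-1$ if $\gamma$ misses $v$.

Let $f\in\mathbb R^V$, and let $f_0$ be $f$ minus its average. The eigenvalue bound gives $\mathbb E[f_0(\gamma_i)f_0(\gamma_j)]\le\lambda^{|i-j|}\|f\|^2/n$. Therefore

$$
\mathbb E_\gamma\Big(\sum_vf(v)\kappa(v,\gamma)\Big)^2=\frac{n^2}{\Delta^2}\,\mathbb E_\gamma\Big(\sum_jf_0(\gamma_j)\Big)^2\le\Lambda\|f\|^2,\qquad\text{where }\Lambda=\frac{17n}\Delta. \tag{4}
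$$

For $S\subseteq V$ with $|S|\le h$, let $\sigma$ be a uniformly random injection from $S$ into $\{1,\dots,h\}$, and define

$$
\varphi_S(A)=\prod_{v\in S}\frac{\mathbf 1[v\in A]-q}{1-q},\qquad
\chi_S(\omega)=\mathbb E_\sigma\prod_{v\in S}\kappa(v,\omega_{\sigma(v)}),\qquad
\Psi=\sum_{|S|\le h}\varphi_S\chi_S .
$$

The walks are independent, so $\mathbb E_\omega\chi_S=0$ for $S\ne\emptyset$. The empty set contributes 1, which proves the first assertion.

Let $R=X\times Y$ be marked by $v$. Suppose that $v\notin S$ and $|S|<h$. On $R$ we have $\varphi_{S\cup\{v\}}=\varphi_S$, because $v\in A$. We also have $\chi_{S\cup\{v\}}=-\chi_S$, because every walk misses $v$ and a uniform injection restricts to a uniform injection. These terms cancel in pairs, leaving

$$
\Psi=\sum_{|S|=h,\ v\notin S}\varphi_S\chi_S\qquad\text{on }R. \tag{5}
$$

We estimate (5) in two ways. The functions $\varphi_S$ with $|S|=h$ are orthogonal, and have squared norm $(q/(1-q))^h\le(2q)^h$. Bessel's inequality gives

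$$
\sum_{|S|=h}\mathbb E[\mathbf 1_X\varphi_S]^2\le(2q)^h\Pr[X]. \tag{6}
$$

By (4), the linear map $f\mapsto\sum_vf(v)\kappa(v,\cdot)$ has norm at most $\Lambda^{1/2}$. The adjoint of its $h$-th tensor power therefore has norm at most $\Lambda^{h/2}$. This adjoint takes $\mathbf 1_Y$ to the array

$$
g(v_1,\dots,v_h)=\mathbb E\Big[\mathbf 1_Y\prod_{r=1}^h\kappa(v_r,\omega_r)\Big],
$$

so the squares of the entries of $g$ sum to at most $\Lambda^h\Pr[Y]$. For $|S|=h$, the number $\mathbb E[\mathbf 1_Y\chi_S]$ is the average of $g$ over the $h!$ orderings of $S$. By convexity,

$$
\sum_{|S|=h}\mathbb E[\mathbf 1_Y\chi_S]^2\le\frac{\Lambda^h}{h!}\Pr[Y]. \tag{7}
$$

Combine (5), (6) and (7) by Cauchy-Schwarz. Since $h!\ge(h/e)^h$ and $34e/400<1/4$, we get

$$
|\mathbb E[\mathbf 1_R\Psi]|\le\Big(\frac{34e\,qn}{\Delta h}\Big)^{h/2}\mu(R)^{1/2}\le2^{-h}\mu(R)^{1/2}. \tag{8}
$$

For the second estimate, note that $|\varphi_S|\le1$, and that by (2),

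$$
\sum_{|S|=h}|\chi_S(\omega)|\le\frac1{h!}\prod_{r=1}^h\sum_u|\kappa(u,\omega_r)|\le\Big(\frac{2en}h\Big)^h\le2^{-h}2^{4\Delta h}.
$$

Hence (5) also gives

$$
|\mathbb E[\mathbf 1_R\Psi]|\le2^{-h}2^{4\Delta h}\mu(R). \tag{9}
$$

Raise (8) to the power $1-\eta$ and (9) to the power $\eta$, and multiply. As $4\Delta\eta=1/2$, the lemma follows. $\square$

Summing the bound of Lemma 3 over the partition of Lemma 2 yields

$$
\frac12\le\Pr[\mathcal A]=\mathbb E[\mathbf 1_{\mathcal A\times\Omega}\Psi]\le2^{-h/2}(32\Delta)^{w\log L}.
$$

Consequently

$$
w\log L\ge\frac{h}{4\log(32\Delta)}\ge\frac{100\,n}{8^\Delta\,\Delta\log(32\Delta)}\ge\frac n{16^\Delta},
$$

and Theorem 1 is proved. We have made no attempt to reduce the constants. $\square$

With a different $C$, the theorem also holds for any quantity within a constant factor of $\mathcal B_O$, such as $\mathrm{OPT}_O$ or the cost of a Steiner tree on $O$. It also limits the depth of computations that reuse intermediate values. A monotone circuit of fan-in two and depth $d$ unfolds into a formula of size at most $2^d$. On our instance it therefore needs depth $\Omega(n)$ for any constant ratio. In the same way, a neural network of polynomial size, with nonnegative weights and nondecreasing activations, needs $\Omega(n/\log n)$ layers.

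The closest earlier result that we know is due to Böhm, Byrka, Lewandowski and Marcinkowski [2]. They also regard tour length as a function of the node set, and show that its best approximation by a submodular function has worst-case ratio $\Theta(\log n)$. This does not constrain monotone formulas, which need not be submodular and which, by [17], can express $\mathcal B_O$ exactly. Lower bounds on approximation by monotone computations are known when the inputs describe edges rather than nodes; see [8], [10] and, for directed Steiner trees with fixed terminals, [20]. Pitassi and Robere [15] gave the first $2^{\Omega(n)}$ bound on the monotone formula size of an explicit Boolean function.

Two further ingredients of our proof have precedents. Random walks in expanders serve as cheap node sets in the lower bounds for the universal TSP in [1] and [6]. Estimating a signed weighting through its spectral norm follows Sherstov [16], and Pelleriti and Pokutta [14] use a truncated noise kernel to bound the size of linear and semidefinite formulations. They require bounded independence on both sides. The set $W(\omega)$ is far from even pairwise independent, and the random injection $\sigma$ takes the place of that hypothesis.

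We now show that the dependence on $D$ in Theorem 1 is the right one. For $b=n$, the next theorem is the bound that follows from the tree embedding of Fakcharoenphol, Rao and Talwar [4], as observed in [2]. For smaller $b$ we run their construction only at distances where balls have fewer than $b$ nodes. The result is a forest attached to a small core, in the spirit of Mądry's $j$-trees for cuts [13].

**Theorem 2** *For every metric on $n$ nodes and every integer $b$ with $2\le b\le n$, there is a monotone formula of ratio $O(\log b)$, fan-in two and size at most $3n^42^{n/b}$. There is also one of the same ratio with fan-in at most $\max\{2,n/b\}$ and size at most $3n^4$.*

**Proof.** Let $r(v)$ be the least radius for which the closed ball around $v$ has at least $b$ nodes. Then $|r(u)-r(v)|\le c_{uv}$. Scan these balls in order of nondecreasing radius, keeping each one that is disjoint from those already kept. The centers kept form a set $N$ with $|N|\le n/b$, and every $v$ is within $2r(v)$ of $N$.

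Choose a uniformly random order of $V$ and, independently, a uniform $\xi\in[0,1)$. For each integer $i$ put $\rho_i=2^{i+\xi}$, and let $p_i(v)$ be the first node in the order that is within $\rho_i$ of $v$. Let $\ell(v)$ be the largest $i$ with $\rho_i\le r(v)/2$. Let $\pi(v)$ be the node of $N$ nearest to $p_{\ell(v)}(v)$, with ties broken by a fixed rule. Fix $i_0$ so small that always $i_0\le\ell(v)$ and $p_{i_0}(v)=v$.

For $i_0\le i\le\ell(v)$, the *level-$i$ cluster* of $v$ consists of the nodes $u$ with $\ell(u)=\ell(v)$ and $p_j(u)=p_j(v)$ for all $i\le j\le\ell(v)$. Place this cluster at $p_i(v)$. Join it by an edge to the level-$(i+1)$ cluster of $v$ if $i<\ell(v)$, and to $\pi(v)$ if $i=\ell(v)$. For such an edge $e$, let $S_e$ be the cluster at its lower end, and let $|e|$ be the distance between the places of its ends.

The edge from level $i$ to level $i+1$ has length at most $3\rho_i$. The climb from $v$ to level $j$ therefore costs at most $3\rho_j$, and the whole climb to $\pi(v)$ costs at most $4\rho_{\ell(v)}+2r(v)\le4r(v)$. Define

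$$
c'_{uv}=c_{\pi(u)\pi(v)}+\sum_{e:\ |S_e\cap\{u,v\}|=1}|e| ,
$$

where the first term is zero if $\pi(u)=\pi(v)$. We claim that for $u\ne v$,

$$
\mathbb E\,c'_{uv}=O(\log b)\,c_{uv}. \tag{10}
$$

Write $d=c_{uv}$ and suppose that $r(u)\le r(v)$. We always have $c'_{uv}\le d+8r(u)+8r(v)\le9d+16r(u)$. This proves (10) if $d\ge r(u)/2$. So let $d<r(u)/2$, in which case $c'_{uv}\le21r(u)$. The event $\ell(u)\ne\ell(v)$ has probability at most $\log(r(v)/r(u))\le d/(r(u)\ln2)$, and so contributes $O(d)$ to the expectation.

If $\ell(u)=\ell(v)=\ell$, let $j\le\ell$ be the largest level with $p_j(u)\ne p_j(v)$. When $j<\ell$ we have $c'_{uv}\le6\rho_{j+1}=12\rho_j$. When $j=\ell$ we have $c'_{uv}\le21r(u)\le84\rho_j$. It is therefore enough to bound the expectation of

$$
Z=\sum_{j:\ \rho_j\le r(u)/2}\rho_j\,\mathbf 1[p_j(u)\ne p_j(v)] .
$$

The nodes within $r(u)/2$ of $\{u,v\}$ are at distance less than $r(u)$ from $u$, so there are fewer than $b$ of them. List them as $z_1,z_2,\dots$ in nondecreasing order of their distances $a_1,a_2,\dots$ from $\{u,v\}$.

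Suppose that level $j$ contributes to $Z$, and let $z_s$ be whichever of $p_j(u)$ and $p_j(v)$ is earlier in the random order. Then $z_s$ is within $\rho_j$ of exactly one of $u$ and $v$, so $a_s\le\rho_j<a_s+d$. Moreover $z_s$ precedes $z_1,\dots,z_{s-1}$ in the random order, an event of probability $1/s$ that is independent of $\xi$. The expected sum of the $\rho_j$ that lie in $[a_s,a_s+d)$ is $d/\ln2$. Hence $\mathbb EZ\le(d/\ln2)\sum_{s<b}1/s$, which proves (10).

Say that $S$ *splits* $O$ if $O\cap S$ and $O\setminus S$ are both nonempty, and put

$$
G(O)=\tfrac32\,\mathcal B_{\pi(O)}+2\sum_{e:\ S_e\text{ splits }O}|e| .
$$

This vanishes if $|O|\le1$, so let $|O|\ge2$. If $O$ lies in one cluster, the edges in the sum form a tree that connects $O$. Otherwise they connect each $v\in O$ to $\pi(v)$. Doubling them, and in the second case adding an optimal tour of $\pi(O)$, gives a closed walk through $O$. By (1), $G(O)\ge\mathrm{OPT}_O\ge \mathcal B_O$.

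In the other direction, fix an optimal tour of $O$. It crosses each set that splits $O$ at least twice, and its image under $\pi$ is a closed walk through $\pi(O)$. So $G(O)$ is at most $3/2$ times the $c'$-cost of this tour.

By Carathéodory's theorem, the vector $\mathbb E\,c'$ is a convex combination of at most $n^2$ outcomes $c'$. Let $F$ be the same combination of the corresponding functions $G$. By (10) and (1), $F$ has ratio $O(\log b)$.

It remains to write each $G$ as a formula. The sets $S_e$ form a laminar family, so fewer than $2n$ of them are distinct. Whether $S_e$ splits $O$ is the minimum of two maxima, with $n$ leaves in all. The sum in $G$ thus needs at most $2n^2$ leaves. For $a\in\pi(V)$, the bit $o_a=\mathbf 1[a\in\pi(O)]$ is a maximum over $\pi^{-1}(a)$. The theorem of Shmoys and Williamson gives

$$
\mathcal B_{\pi(O)}=\max_{\emptyset\ne U\subseteq\pi(V)}\ \mathcal B_U\cdot\min_{a\in U}o_a .
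$$

With fan-in two, this expression has at most $n2^{n/b}$ leaves. As a single gate on the bits $o_a$, it has fan-in at most $n/b$ and $n$ leaves below it. Both size bounds follow. $\square$

**Corollary 1** *Let $n\ge4$ be a perfect square, and let $n^{10}\le L\le2^{n/2}$. The best ratio that monotone formulas of fan-in two and size at most $L$ can achieve on every $n$-node metric is $\Theta\big(\log(n/\log L)\big)$.*

**Proof.** Theorem 1 gives $\log(n/\log L)\le CD+1\le(C+1)D$. For the upper bound, use Theorem 2 with $b=\lceil2n/\log L\rceil$, and note that $3n^4\le\sqrt L$. $\square$

For circuits of unrestricted depth we can treat only exact computation. Here the work is done by a theorem of Cavalar, Göös, Riazanov, Sofronova and Sokolov [3]: a circuit of AND and OR gates that decides whether a subgraph of $K_{m,m}$ has a perfect matching has size at least $2^{m^{1/3-o(1)}}$. We encode matchings as tours in the manner of Yannakakis [19], and let the presence of a node delete an edge.

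**Theorem 3** *For $n=7m^2+6m$ there are a metric on $n$ nodes and a number $k$ such that every circuit of AND and OR gates that decides whether $\mathcal B_O>k$, given the bits $\mathbf 1[v\in O]$, has size at least $2^{n^{1/6-o(1)}}$.*

**Proof.** Form a graph $H$ by replacing each edge $s_it_j$ of $K_{m,m}$ by a path $s_i\,a_{ij}\,b_{ij}\,t_j$. Attach a new path $v\,v'\,v''$ to each vertex $v$ of $H$, and join all the nodes $v''$ in pairs. Give these edges length 1. The resulting node set $U$ has $k=6m^2+6m$ nodes. Place one more node $z_{ij}$ at the midpoint of each edge $a_{ij}b_{ij}$, and use the shortest-path metric.

For an edge set $E$ of $K_{m,m}$, let $O=U\cup\{z_{ij}:ij\notin E\}$. We claim that $\mathcal B_O\le k$ if and only if $E$ contains a perfect matching.

Given a perfect matching $M\subseteq E$, take the edges $s_ia_{ij}$ and $b_{ij}t_j$ for $ij\in M$, and $a_{ij}b_{ij}$ for $ij\notin M$. They form a perfect matching of $H$. Each of its edges $uv$ gives a path $u''u'uvv'v''$, and the edges among the nodes $v''$ link these paths into a tour of $U$ of cost $k$. This tour passes through every midpoint in $O$.

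Conversely, let $x$ be feasible with cost at most $k$. Put $y_v=1/2$ on $U$ and $y_v=0$ at the midpoints. Then $c_{uv}\ge y_u+y_v$, with equality only for the edges of length 1 and the half-edges at the midpoints. The degree constraints give $\sum_{uv}(y_u+y_v)x_{uv}=k$, so $x$ is supported on these pairs. Each node $v'$ and each midpoint in $O$ lies on only two such pairs, so both have value 1.

The degree constraints at $a_{ij}$ and $b_{ij}$ now show that $x_{s_ia_{ij}}=x_{b_{ij}t_j}$, and that this value is zero if $ij\notin E$. Those at $s_i$ and $t_j$ show that these values form a doubly stochastic matrix. By Birkhoff's theorem, $E$ contains a perfect matching.

Fix the inputs for $U$ to 1, and then exchange AND with OR and 0 with 1 throughout the circuit. By De Morgan's laws, the new circuit decides perfect matching in $K_{m,m}$. The result follows from [3]. $\square$

We do not know whether monotone circuits of polynomial size and unrestricted depth can approximate $\mathcal B_O$ within a constant factor on every metric. For the asymmetric problem, Theorem 1 applies as it stands, since symmetric instances are a special case. Theorem 2 uses symmetry, however, and we leave the corresponding trade-off for asymmetric costs open.
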